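# Running Averaged Iterations Without a Bounding Set: Tight Error Floors for Periodic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard guarantee for the running Mann–Krasnosel'skii iteration with noncontractive operators requires bounded images, which can be enforced by projecting onto a bounding set. We determine what is lost without this projection. On an analytic periodic least-squares problem in the plane, the residual converges to a positive constant that does not depend on the sampling period $h$. More generally, consider periodic convex solution sets that satisfy a Lipschitz condition in time and share no point and no recession direction. For small $h$, every Fejér monotone method has long-run error at least of order $hW(1/h)$, where $W(s)$ measures how far Moreau's sweeping process on these sets travels by time $s$. Under uniform linear regularity, the running iteration attains this order, whereas its bounded version attains $O(h)$. Linear methods with finite memory and coefficients independent of $h$ also fail on the planar example. Finally, the running ADMM can keep a constant primal error as $h\to0$ on a strongly convex problem with compact feasible sets and a constant solution.

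## 1 Introduction

This paper asks whether a running algorithm becomes accurate when a time-varying convex problem is sampled fast enough. Such an algorithm performs one step $x_{k+1}=\mathsf T_k(x_k)$ per sample, where the fixed points of $\mathsf T_k$ encode the solutions of the current problem.

Simonetto [15] gave a general guarantee. Suppose that the operators are $\alpha$-averaged, that their images lie in a ball of radius $X$, and that some sequence of fixed points moves by at most $\delta$ per step. Then
$$
\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\|\mathsf T_k(x_k)-x_k\|^2\le\frac{\alpha}{1-\alpha}\,\delta(4X+\delta).\tag{1}
$$
If $\delta$ is proportional to the sampling period $h$, the root mean square residual is $O(\sqrt h)$.

Operators with unbounded images are handled in [15, Section 8] by projecting onto a compact *bounding set*. It is suggested there that boundedness cannot be avoided. However, the evidence is that the proof uses it, and the numerical experiment in [15] succeeds without a bounding set. One could therefore hope that smooth data and a bounded path of solutions suffice. We show that they do not, and we quantify the loss. In particular:

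*i)* We find the exact worst-case residual of the unbounded iteration when every operator has a fixed point in a given ball. One analytic problem of period one attains it for every $h\in(0,1/2)$ (Theorem 3.1).

*ii)* For periodic, Lipschitz moving solution sets with no common point or recession direction, we prove a lower bound for every problem and every Fejér monotone method. The running iteration matches it under linear regularity (Theorem 3.2). This decides, within that class, when the rate in (1) survives without a bounding set.

*iii)* We prove that momentum, extrapolation and other linear recursions with finite memory do not remove the floor if their coefficients are independent of $h$ (Theorem 4.1).

*iv)* We derive the consequences for optimization. Every rate $h^\gamma$ with $0<\gamma<1$ occurs. For periodic least squares with full row rank and no common kernel direction, a nonvanishing error is generic when the solution set has odd dimension. The running ADMM fails on an explicit two-agent problem (Corollaries 6.1–6.3).

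Section 2 recalls the tools. Section 3 states the main results, and Section 4 treats algorithms with memory. Section 5 discusses earlier work. Section 6 turns to optimization algorithms, and Section 7 concludes. The longer proofs are in the appendices.

**Notation.** The norm is Euclidean. We write $\Pi_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$ and $N_{\mathcal C}$ for its normal cone. The sampling times are $t_k=kh$, and $\omega=2\pi h$. We set
$$
u(t)=(\cos2\pi t,\ \sin2\pi t),\qquad u^\perp(t)=(-\sin2\pi t,\ \cos2\pi t).
$$
A subscript $k$ on problem data means evaluation at $t_k$.

## 2 Preliminaries

An operator $\mathsf T$ on $\mathbb R^n$ is $\alpha$-averaged, with $\alpha\in(0,1)$, if $\mathsf T=(1-\alpha)\mathsf I+\alpha\mathsf G$ for a nonexpansive $\mathsf G$. Put $a=(1-\alpha)/\alpha$. The set $\operatorname{fix}\mathsf T$ is closed and convex, and [3]
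$$
\|\mathsf T(x)-z\|^2\le\|x-z\|^2-a\|\mathsf T(x)-x\|^2\qquad\text{for all }z\in\operatorname{fix}\mathsf T.\tag{2}
$$

The *sweeping process* of moving closed convex sets $\mathcal C(t)$ is
$$
y(t)\in\mathcal C(t),\qquad-\dot y(t)\in N_{\mathcal C(t)}(y(t))\quad\text{for almost every }t.\tag{3}
$$

**Proposition 2.1** *(Moreau [13])*. If the sets $\mathcal C(t)$ are nonempty, closed, convex and Lipschitz in $t$ for the Hausdorff distance, then (3) has a Lipschitz solution from every $y(0)\in\mathcal C(0)$.

Since normal cones are monotone, the distance between two solutions of (3) never increases. Testing the normal cone at $\Pi_{\mathcal C(t)}(x)$ gives, for almost every $t$ and all $x$,
$$
-\dot y(t)^{\mathsf T}(x-y(t))\le\|\dot y(t)\|\operatorname{dist}(x,\mathcal C(t)).\tag{4}
$$

## 3 Problem Formulation and Error Floors

Let $\mathsf T(\cdot\,;t)$ be a time-varying operator. Write $\mathcal C(t)=\operatorname{fix}\mathsf T(\cdot\,;t)$ and $d(x,t)=\operatorname{dist}(x,\mathcal C(t))$. The running Mann–Krasnosel'skii iteration is
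$$
x_{k+1}=\mathsf T_k(x_k),\qquad k\ge1.\tag{5}
$$
As in (1), we assess the iterate that is available when a sample arrives. Its *residual* is $r_k=\|\mathsf T_k(x_k)-x_k\|$, and its *tracking error* is $d_k=d(x_k,t_k)$.

### 3.1 The worst case

**Theorem 3.1** *(Exact floor without boundedness)*.

(a) If every $\mathsf T_k$ is $\alpha$-averaged and has a fixed point of norm at most $\rho$, then (5) satisfies
$$
\limsup_{T\to\infty}\frac1T\sum_{k=1}^Tr_k^2\le\Big(\frac{2\alpha\rho}{1-\alpha}\Big)^2.
$$

(b) Let $\rho>0$, and let $\mathsf T(\cdot\,;t)=\mathsf I-2\alpha\nabla f(\cdot\,;t)$ on $\mathbb R^2$, where
$$
f(x;t)=\tfrac12\big(u(t)^{\mathsf T}x-\rho\big)^2.\tag{6}
$$
These operators are $\alpha$-averaged and have the fixed points $\rho u(t)$, so one can take $\delta=2\pi\rho h$. Yet for every $h\in(0,1/2)$ and every $x_1$,
$$
r_k\to\frac{2\alpha\rho}{1-\alpha},\qquad d_k\to\frac{\rho}{1-\alpha}.
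$$

The solution set of (6) is a tangent line rolling around a circle. An algorithm that stays at the origin has error $\rho$, so it beats the running gradient method at every sampling rate.

The iterates slide along the line until their norm is of order $1/h$. At that distance the line moves by a constant amount between samples. For $\alpha=1/2$ the transient decays like $(\cos\omega)^k$ and lasts on the order of $h^{-2}$ iterations, so a short simulation would miss the effect.

### 3.2 The floor of a given problem

We now identify which problems behave in this way.

**Assumption 3.1** *(Periodic Lipschitz motion)*. The sets $\mathcal C(t)$ are nonempty, closed and convex, $\mathcal C(t+1)=\mathcal C(t)$, and for some $L>0$,
$$
|d(x,t)-d(x,s)|\le L(1+\|x\|)\,|t-s|\qquad\text{for all }x,s,t.
$$

The factor $1+\|x\|$ allows unbounded sets to rotate.

**Assumption 3.2** *(No static solution or direction)*. For some $\mu>0$, we have $\max_td(x,t)\ge\mu(1+\|x\|)$ for all $x$.

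This holds whenever the sets share no point and no nonzero recession direction. Indeed, suppose that $\max_td(x_i,t)/(1+\|x_i\|)\to0$. A cluster point of $(x_i)$ lies in every $\mathcal C(t)$. If instead $\|x_i\|\to\infty$, a cluster point of $x_i/\|x_i\|$ is a recession direction of every $\mathcal C(t)$.

**Assumption 3.3** *(Linearly regular averaged operators)*. Each $\mathsf T(\cdot\,;t)$ is $\alpha$-averaged, and $d(x,t)\le\kappa\|\mathsf T(x;t)-x\|$ for all $x,t$.

This is a uniform version of the error bound discussed in [15, Section 6]. It gives $d_k/\kappa\le r_k\le2d_k$. Our lower bound on $d_k$ does not need it.

**Lemma 3.1.** Let Assumption 3.1 hold. Let $\mathcal B$ be a closed ball centered at the origin, of positive radius $X\ge2\max_td(0,t)$.

(a) For $x\in\mathcal B$ we have $\operatorname{dist}(x,\mathcal C(t)\cap\mathcal B)\le4d(x,t)$. Hence $\mathcal C(t)\cap\mathcal B$ is $4L(1+X)$-Lipschitz in $t$ for the Hausdorff distance.

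(b) From every $y(0)\in\mathcal C(0)$, the process (3) has a unique locally Lipschitz solution on $[0,\infty)$. It satisfies $\|\dot y\|\le L(1+\|y\|)$ almost everywhere.

By (a), there is always a bounded sequence of fixed points with $\delta=O(h)$. Thus, for averaged operators, the only hypothesis of (1) that may fail is boundedness of the images.

Fix one solution $y$ of (3) and define its *escape function*
$$
W(s)=1+\max_{0\le t\le s}\|y(t)\|.
$$
Another choice of $y(0)$ changes $W$ by at most a constant factor.

Call $(x_k)$ a *running Fejér sequence* if
$$
\|x_{k+1}-z\|\le\|x_k-z\|\qquad\text{for all }k\text{ and all }z\in\mathcal C(t_k).\tag{7}
$$
This covers (5), any number of inner iterations per sample, and exact projection onto the current solution set. Subject to (7), the steps may depend on $h$, on the past and even on the future.

**Theorem 3.2** *(Tight floor for each problem)*. Let Assumptions 3.1 and 3.2 hold. There are $h_0,c>0$, depending only on $L$, $\mu$ and $\|y(0)\|$, such that the following statements hold for all $h\le h_0$ and all $x_1$.

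(a) Every running Fejér sequence satisfies
$$
\liminf_{T\to\infty}\frac1T\sum_{k=1}^Td_k\ge c\,h\,W(1/h).
$$

(b) Under Assumption 3.3, iteration (5) satisfies
$$
\limsup_{k\to\infty}d_k\le C\,h\,W(1/h),
$$
where $C$ depends only on $L,\mu,\|y(0)\|,\alpha,\kappa$.

(c) Under Assumption 3.3, the bounded iteration $x_{k+1}=\Pi_{\mathcal B}\mathsf T_k(x_k)$, with $\mathcal B$ as in Lemma 3.1, satisfies
$$
\limsup_{k\to\infty}d_k\le128\,L(1+X)\max\{1,\kappa^2/a\}\,h.
$$

Under the three assumptions, the order of the floor therefore depends on the solution sets alone. No Fejér method improves on (5) by more than a constant factor. The bounding procedure, which need not satisfy (7), gains a factor of order at least $W(1/h)$.

**Corollary 3.1.** Let Assumptions 3.1–3.3 hold, and let $E(h)=\limsup_kr_k$ for (5). As $h\to0$:

(a) $E(h)=O(h)$ if and only if $y$ is bounded.

(b) $E(h)=O(\sqrt h)$, the rate in (1), if and only if $\|y(t)\|=O(\sqrt t)$.

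(c) $E(h)\to0$ if and only if $\|y(t)\|=o(t)$. Otherwise $\liminf_{h\to0}E(h)>0$.

*Proof.* Theorem 3.2 shows that $E(h)$ has the order of $hW(1/h)$, which gives the three equivalences. By periodicity and nonexpansiveness, $\|y(j)-y(0)\|$ is subadditive in the integer $j$. Hence $\|y(j)\|/j$ has a limit. If it is zero, Lemma 3.1(b) gives $\|y(t)\|=o(t)$. If it is positive, $hW(1/h)$ stays away from zero. ∎

## 4 Alternative algorithms: linear memory

Momentum and extrapolation violate (7), so they need a separate lower bound. Consider
$$
x_k=x_1-\sum_{j=1}^{k-1}\phi_j\,g_{k-j},\qquad g_k=x_k-\mathsf T_k(x_k),\tag{8}
$$
with real coefficients $\phi_j$ that do not depend on $h$. Put $K(\zeta)=\sum_{j\ge1}\phi_j\zeta^j$.

Linear recursions with finite memory and constant coefficients have rational $K$. For example, the heavy-ball method with stepsize $\lambda$ and momentum $\theta$ has $K(\zeta)=\lambda\zeta/((1-\zeta)(1-\theta\zeta))$. Polynomial extrapolation of the iterates produces a multiple pole at $1$.

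**Theorem 4.1** *(Linear methods)*. Apply (8), from $x_1=0$, to $\mathsf T_k=\mathsf I-\nabla f_k$, where $f$ is (6) with $\rho=1$. Let $\bar d(h)=\limsup_T\frac1T\sum_{k\le T}d_k$.

(a) If $K$ is rational, then $\liminf_{h\to0}\bar d(h)>0$. If in addition $K$ has a multiple pole at $1$, then $\bar d(h)=\infty$ for all small $h$.

(b) Suppose that $K$ converges in the open unit disc. Suppose also that (8) has bounded residuals, from every start, on every time-invariant linear $\frac12$-averaged operator of the plane. Then
$$
\int_0^{1/2}\frac{dh}{\bar d(h)}\le\frac12.
$$

Equality in (b) holds for the method that never moves. In particular, no method covered by (b), even with infinite memory, reaches the $O(h)$ error that the bounding procedure achieves on this problem.

## 5 Connections with existing work

The extension of (1) to inexact operators in [7] retains the boundedness assumption. The tracking results of [8], including those for periodic problems, use contraction or strong monotonicity. The lower bounds of [11] concern strongly convex problems and vanish with the drift. Example B.1 of [9] has a tracking error independent of $h$ at an instant where the minimizer jumps. Here a Lipschitz path of solutions exists, and the error persists forever.

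Products of projections drawn from a fixed finite family of affine subspaces of $\mathbb R^n$, or of polyhedra, have bounded orbits [1, 12, 4]. See also [2] for lines in the plane. In our setting the family grows as $h\to0$, and the size of the limiting orbit is what matters. For $\alpha=1/2$ and integer $1/h$, Theorem 3.1(b) is the elementary cycle of projections onto the side lines of a regular polygon, and we claim no novelty for that cycle.

The link between (5) and Moreau's catching-up algorithm [13] is pointed out in [15, Section 6]. Classical catching-up estimates let $h\to0$ on a fixed time interval, whereas we first let time tend to infinity. Convergence of periodic polyhedral sweeping processes to periodic solutions is studied in [6]. Floors larger than $O(h)$ arise in the opposite situation, where the sweeping process escapes.

Drift along a moving kernel is familiar from pseudoinverse control of redundant robots [10], and parameter drift is well known in adaptive filtering [14]. Our proofs borrow Browder's approximate fixed points [5] and the standard comparison between resolvents and orbits. Theorem 4.1(b) uses a positive-realness argument of the kind common in control theory.

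## 6 Consequences for Time-Varying Convex Optimization

Table 1 lists the floors obtained for algorithms run without a bounding set.

**Table 1.** Long-run tracking error as $h\to0$.

| Method | Problem | Error | Result |
|---|---|---|---|
| Gradient | Rolling line (6) | $\rho/(1-\alpha)$ | Theorem 3.1 |
| Gradient | Rotating convex region | $\Theta(h^\gamma)$ | Corollary 6.1 |
| Gradient, proximal point | Periodic least squares | $\Theta(1)$ or $O(h)$ | Corollary 6.2 |
| ADMM with penalty $\lambda$ | Two-agent problem (9) | tends to $1/(1+\lambda)$ | Corollary 6.3 |

### 6.1 Gradient method

**Corollary 6.1.** For each $\gamma\in(0,1)$ there is a periodic convex cost on $\mathbb R^2$, with $1$-Lipschitz gradient, on which the running gradient method with unit stepsize has $\limsup_kd_k=\Theta(h^\gamma)$. No running Fejér sequence achieves a better order.

*Proof.* Let $q=\gamma/(1-\gamma)$ and
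$$
\mathcal C(t)=\{\xi_1u(t)+\xi_2u^\perp(t):\ \xi_1>0,\ \xi_2\ge\xi_1^{-q}\}.
$$
Take $f(x;t)=\frac12d(x,t)^2$. The gradient step is $\Pi_{\mathcal C(t)}$, so Assumption 3.3 holds. The set rotates rigidly, so Assumption 3.1 holds with $L=2\pi$. The sets $\mathcal C(0)$ and $\mathcal C(1/2)$ lie in opposite open quadrants, which gives Assumption 3.2.

Let $y=su+s^{-q}u^\perp$, where $s(0)=\max\{1,q\}$ and
$$
\dot s=\frac{2\pi(1+q)s^{-q}}{1+q^2s^{-2q-2}}.
$$
In the frame $(u,u^\perp)$, we have $\dot y=\dot s\,(1,-qs^{-q-1})+2\pi(-s^{-q},s)$. This vector is orthogonal to the tangent $(1,-qs^{-q-1})$. Its inner product with the inward normal $(qs^{-q-1},1)$ is $2\pi(s-qs^{-2q-1})\ge0$. Hence $y$ solves (3).

The denominator of $\dot s$ lies in $[1,2]$, so $s^{1+q}$ grows linearly. Therefore $hW(1/h)=\Theta(h^{q/(1+q)})=\Theta(h^\gamma)$, and Theorem 3.2 applies. ∎

### 6.2 Gradient and proximal-point methods for least squares

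Let $f(x;t)=\frac12\|A(t)x-b(t)\|^2$, with continuously differentiable data of period one. Assume that $A(t)\in\mathbb R^{m\times n}$ has rank $m<n$ for all $t$, and that $\bigcap_t\ker A(t)=\{0\}$. Write $A^+=A^{\mathsf T}(AA^{\mathsf T})^{-1}$.

A *parallel field* is a solution of $\dot\tau=-A^+\dot A\tau$ with $\tau(0)\in\ker A(0)$. It satisfies $\tau(t)\in\ker A(t)$ and $\dot\tau(t)\perp\ker A(t)$. Define
$$
\Gamma(\tau)=\int_0^1\dot\tau(t)^{\mathsf T}A^+(t)b(t)\,dt.
$$

**Corollary 6.2.** In this setting, consider the running gradient method with fixed stepsize $\lambda\in(0,2/\max_t\|A(t)\|^2)$, or the running proximal-point method with fixed $\lambda>0$.

(a) If $\Gamma(\tau)\ne0$ for some parallel field of period one, then $\limsup_kd_k=\Theta(1)$ as $h\to0$.

(b) Otherwise $\limsup_kd_k=O(h)$.

(c) If $n-m$ is odd, then (a) applies to every $b$ outside a closed hyperplane of the space of $C^1$ functions of period one.

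*Proof.* Since $d(x,t)=\|A^+(Ax-b)\|$, Assumption 3.1 holds. Let $\sigma>0$ be the minimum over $t$ of the $m$th singular value of $A(t)$. Both operators are uniformly averaged. Their residuals are at least $\lambda\sigma^2d(x,t)$ and $\lambda\sigma^2d(x,t)/(1+\lambda\sigma^2)$, respectively. So Assumption 3.3 holds.

The sweeping process is $\dot y=A^+(\dot b-\dot Ay)$, and differences of its solutions are parallel fields. Parallel fields have constant inner products, so $U:\tau(0)\mapsto\tau(1)$ is an orthogonal map of $\ker A(0)$. Moreover $\tau^{\mathsf T}\dot y=0$ and $y-A^+b\in\ker A$, so $\frac{d}{dt}\tau^{\mathsf T}y=\dot\tau^{\mathsf T}A^+b$. If $\tau$ has period one, it follows that
$$
\tau(0)^{\mathsf T}(y(j)-y(0))=j\,\Gamma(\tau),\qquad j=1,2,\dots
$$

Case *(a)*. Every solution $y$ grows linearly. In particular the sets have no common point, since such a point would be a constant solution. Assumption 3.2 thus holds, and Theorem 3.2 gives the claim.

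Case *(b)*. Here $y(1)-y(0)\in\ker(I-U)^\perp=\operatorname{im}(I-U)$. Adding a suitable parallel field makes $y$ periodic, so $W$ is bounded. If the sets have no common point, Theorem 3.2(b) applies. If they have one, (2) gives $\sum_kr_k^2<\infty$, and $d_k\to0$.

Case *(c)*. Let $\tau_1,\dots,\tau_{n-m}$ be a basis of the parallel fields. The determinant of $[A^{\mathsf T},\tau_1,\dots,\tau_{n-m}]$ never vanishes, and one period multiplies it by $\det U$. Hence $\det U=1$. In odd dimension $U$ then has the eigenvalue $1$, which yields a nonzero parallel field $\tau$ of period one.

This field is not constant, because the kernels intersect trivially. Since $\dot\tau\in\operatorname{im}A^{\mathsf T}$, the continuous function $(A^+)^{\mathsf T}\dot\tau$ is not identically zero. So $b\mapsto\Gamma(\tau)$ is a nonzero continuous linear functional. ∎

The parity condition cannot be dropped. For $A(t)=\frac12(\sqrt3\cos2\pi t,\ \sqrt3\sin2\pi t,\ 1)$, the map $U$ is parallel transport on the sphere along latitude $30^\circ$, which is a rotation by $\pi$. Case (b) then holds for every $b$.

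### 6.3 Alternating direction method of multipliers

The escape can also occur in the multipliers. Consider
$$
\operatorname*{minimize}_{x,z\in\mathcal X(t)}\ \tfrac12\|x-u(t)\|^2+\tfrac12\|z+u(t)\|^2\quad\text{subject to }x=z,\tag{9}
$$
where $\mathcal X(t)=\{\xi u(t):|\xi|\le2\}$. The costs are strongly convex and smooth, the feasible sets are compact, and the coupling constraint is fixed. The unique solution is $x=z=0$ at all times, and $u(t)$ is an optimal multiplier.

The running ADMM of [15, Section 8.3], without a bounding set, reads
$$
\begin{aligned}
x_{k+1}&=\arg\min_{x\in\mathcal X_k}\ \tfrac12\|x-u_k\|^2+p_k^{\mathsf T}x+\tfrac\lambda2\|x-z_k\|^2,\\
z_{k+1}&=\arg\min_{z\in\mathcal X_k}\ \tfrac12\|z+u_k\|^2-p_k^{\mathsf T}z+\tfrac\lambda2\|x_{k+1}-z\|^2,\\
p_{k+1}&=p_k+\lambda(x_{k+1}-z_{k+1}).
\end{aligned}
$$

**Corollary 6.3.** Let $\lambda>0$, $h\in(0,1/2)$ and $D=1+\lambda+\lambda^2\sin^2\pi h$. From every initialization,
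$$
\|x_k\|\to\xi:=\frac{1+2\lambda\sin^2\pi h}{D},\qquad\|z_k\|\to\eta:=\frac1D,\qquad\|x_k-z_k\|\to\xi+\eta.
$$
For fixed $\lambda$, both $\xi$ and $\eta$ tend to $1/(1+\lambda)$ as $h\to0$.

*Proof.* We first verify the particular trajectory
$$
x_{k+1}=\xi u_k,\qquad z_{k+1}=-\eta u_k,\qquad p_{k+1}=(1-\eta)\big(u_k-\cot(\omega/2)u_k^\perp\big).
$$
Rotating the frame gives $p_k=(1-\eta)(-u_k-\cot(\omega/2)u_k^\perp)$. Since $0<\xi,\eta<2$, the three updates reduce to
$$
(1+\lambda)\xi-2+\eta+\lambda\eta\cos\omega=0,\qquad u_k^{\mathsf T}p_{k+1}=1-\eta,\qquad2(1-\eta)=\lambda(\xi+\eta).
$$
The stated values satisfy these equations.

Next let $\Delta$ denote the difference between two trajectories. Put $\hat p_{k+1}=p_k+\lambda(x_{k+1}-z_k)$ and $w_k=p_k+\lambda z_k$. The optimality conditions and strong convexity give, for $k\ge2$,
$$
\Delta p_k^{\mathsf T}\Delta z_k\ge\|\Delta z_k\|^2,\qquad-\Delta\hat p_{k+1}^{\mathsf T}\Delta x_{k+1}\ge\|\Delta x_{k+1}\|^2.
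$$
Because $p_k-\lambda z_k=\hat p_{k+1}-\lambda x_{k+1}$, it follows that
$$
\|\Delta(\hat p_{k+1}+\lambda x_{k+1})\|^2\le\|\Delta w_k\|^2-4\lambda\big(\|\Delta z_k\|^2+\|\Delta x_{k+1}\|^2\big).
$$
The point $w_{k+1}$ is the midpoint of $w_k$ and $\hat p_{k+1}+\lambda x_{k+1}$. Hence
$$
\|\Delta w_{k+1}\|^2\le\|\Delta w_k\|^2-2\lambda\big(\|\Delta z_k\|^2+\|\Delta x_{k+1}\|^2\big).
$$
Summing shows that $\Delta x_k$ and $\Delta z_k$ tend to zero. ∎

## 7 Conclusions

The boundedness requirement in (1) cannot simply be removed, even for analytic periodic problems. Under Assumptions 3.1–3.3, the unbounded running iteration has an error floor of order $hW(1/h)$, and no Fejér method has a better order. The bounding procedure restores an $O(h)$ error. Our characterization does not cover aperiodic problems or solution sets with a common recession direction.

## Appendix: Proofs of Theorem 3.1, Lemma 3.1 and Theorem 3.2

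*Proof (of Theorem 3.1).* Case *(a)*. Expand (2) at a fixed point of norm at most $\rho$:
$$
\|x_{k+1}\|^2-\|x_k\|^2\le-ar_k^2+2\rho r_k\le-\frac a2r_k^2+\frac{2\rho^2}a.
$$
Averaging over $k$ gives the claim.

Case *(b)*. The map $\mathsf I-2\nabla f(\cdot\,;t)$ is the reflection in the line $u(t)^{\mathsf T}x=\rho$, so $\mathsf T(\cdot\,;t)$ is $\alpha$-averaged. Write $x_k=\nu_ku_k+s_ku_k^\perp$ and $\nu_k'=\nu_k-2\alpha(\nu_k-\rho)$. Then
$$
\nu_{k+1}=\nu_k'\cos\omega+s_k\sin\omega,\qquad s_{k+1}=-\nu_k'\sin\omega+s_k\cos\omega.
$$
The matrix of this affine recursion has determinant $1-2\alpha$ and trace $(2-2\alpha)\cos\omega$. Thus $|\det|<1$ and $|\operatorname{tr}|<1+\det$, so both eigenvalues lie in the open unit disc.

At the equilibrium, the second equation gives $s=-\nu'\cot(\omega/2)$. The first then gives $\nu=-\nu'$, that is, $\nu=-\alpha\rho/(1-\alpha)$. Finally, $d_k=|\nu_k-\rho|$ and $r_k=2\alpha d_k$. ∎

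*Proof (of Lemma 3.1).* Case *(a)*. Let $\rho=\max_td(0,t)$ and $\varepsilon=d(x,t)$. Let $x'=\Pi_{\mathcal C(t)}(x)$ and $z=\Pi_{\mathcal C(t)}(0)$, so that $\|x'\|\le X+\varepsilon$ and $\|z\|\le\rho$. With $\theta=\varepsilon/(X+\varepsilon-\rho)$, the point $(1-\theta)x'+\theta z$ lies in $\mathcal C(t)\cap\mathcal B$. Its distance from $x'$ is at most $\theta(X+\varepsilon+\rho)\le3\varepsilon$. This proves the first claim. Applying it to $x\in\mathcal C(s)\cap\mathcal B$ proves the second.

Case *(b)*. Let $y$ solve (3). For $s<t$, inequality (4) gives
$$
\dot y(t)^{\mathsf T}(y(t)-y(s))\le\|\dot y(t)\|\,L(1+\|y(s)\|)(t-s).
$$
Dividing by $t-s$ and letting $s\uparrow t$ yields the speed bound. Hence $1+\|y(t)\|\le e^{Lt}(1+\|y(0)\|)$.

For existence on a finite interval, apply Proposition 2.1 to $\mathcal C(t)\cap\mathcal B$. That solution solves (3) until it reaches the boundary of $\mathcal B$, which the growth bound prevents when $X$ is large. Uniqueness follows because distances between solutions do not increase. ∎

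*Proof (of Theorem 3.2).* For (a) and (b), translate the coordinates so that $y(0)=0$. This changes $L$, $\mu$ and $W$ by at most the factor $1+\|y(0)\|$. With the new constants, take $h_0=\min\{1,\mu/(2L)\}$.

We treat both cases through the inequality
$$
\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\beta d_k^2,\qquad z\in\mathcal C(t_k).\tag{10}
$$
In (a) it holds with $\beta=0$. In (b) it holds with $\beta=\min\{1,a/\kappa^2\}$, by (2). Choosing $z=\Pi_{\mathcal C(t_k)}(x_k)$ gives
$$
\|x_{k+1}-x_k\|\le2d_k,\qquad d(x_{k+1},t_k)\le\sqrt{1-\beta}\,d_k.\tag{11}
$$

*Step 1: a reference point.* Let $\mathsf S:\mathcal C(0)\to\mathcal C(0)$ be the time-one map of (3). It is nonexpansive. Since $0\in\mathcal C(0)$, the map $\mathsf S/(1+h)$ is a contraction of $\mathcal C(0)$ into itself. Let $v$ be its fixed point, so that $\mathsf Sv=(1+h)v$, and put $R=1+\|v\|$. Expanding the square gives, for every $x$,
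$$
\|x-\mathsf Sv\|^2\ge\|x-v\|^2+2h\|v\|\big(\|v\|-\|x\|\big).\tag{12}
$$
We claim that
$$
R/4\le W(1/h)\le3e^LR.\tag{13}
$$
For integers $j\le1/h$,
$$
\|y(j)\|\le\|\mathsf S^j0-\mathsf S^jv\|+\|\mathsf S^jv-v\|+\|v\|\le(2+jh)\|v\|\le3\|v\|.
$$
Within one period $1+\|y\|$ grows by at most the factor $e^L$. This proves the upper bound.

For the lower bound, let $N=\lfloor1/h\rfloor$, so that $hN\ge1/2$. Combine (12) with $\|y(j)-\mathsf Sv\|\le\|y(j-1)-v\|$ and sum over $1\le j\le N$:
$$
2hN\|v\|\big(\|v\|-W(1/h)\big)\le\|v\|^2-\|y(N)-v\|^2\le2\|v\|W(1/h).
$$
Hence $\|v\|\le3W(1/h)$, and (13) follows because $W\ge1$.

*Step 2: large iterates force large errors.* Define $x(t)=x_{k+1}$ for $t_k\le t<t_{k+1}$ and $k\ge0$. For $j\ge1$, let
$$
I_j=\{k:j-1<t_k\le j\},\qquad\sigma_j=\sum_{k\in I_j}d_k.
$$
Then $|I_j|\le2/h$. By (11), the variation of $x(\cdot)$ on $[j-1,j]$ is at most $2\sigma_j$.

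Fix $t\in[j-1,j]$. By Assumption 3.2, some $s\in(j-1,j]$ satisfies $d(x(t),s)\ge\mu(1+\|x(t)\|)$. Choose $k\in I_j$ with $|t_k-s|\le h$. Then
$$
\mu(1+\|x(t)\|)\le d_k+2\sigma_j+Lh(1+\|x(t)\|).
$$
Since $Lh\le\mu/2$,
$$
1+\|x(t)\|\le6\sigma_j/\mu\qquad\text{on }[j-1,j].\tag{14}
$$

The sampling times cut $[j-1,j]$ into pieces of length at most $h$. On the piece ending at $t_k$, we have $d(x(t),t)\le d_k+Lh(1+\|x(t)\|)$. By (11), the same bound holds on the final piece with $k=\max I_j$. Therefore
$$
\int_{j-1}^jd(x(t),t)\,dt\le c_1h\sigma_j,\qquad c_1=2+6L/\mu.\tag{15}
$$

*Step 3: comparison over one period.* Let $w$ solve (3) on $[j-1,j]$ with $w(j-1)=v$. Then $w(j)=\mathsf Sv$, $\|w\|\le e^LR$ and $\|\dot w\|\le Le^LR$.

Between sampling times, (4) bounds the derivative of $\|x(t)-w(t)\|^2$ by $2Le^LR\,d(x(t),t)$. At each $t_k$, this squared distance drops by at least $\beta d_k^2$, by (10) with $z=w(t_k)$. Put $V_j=\|x(j)-v\|^2$ and $c_2=2Le^Lc_1$. Using (15), we obtain for $t\in[j-1,j]$
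$$
\|x(t)-w(t)\|^2+\beta\sum_{k\in I_j,\ t_k\le t}d_k^2\le V_{j-1}+c_2Rh\sigma_j.\tag{16}
$$
Set $t=j$, and use (12), (14) and $\sum_{k\in I_j}d_k^2\ge h\sigma_j^2/2$. With $c_3=c_2+12/\mu$, this gives
$$
V_j+2h\|v\|^2+\tfrac12\beta h\sigma_j^2\le V_{j-1}+c_3Rh\sigma_j.\tag{17}
$$

Case *(a)*. Let $\bar\sigma=\liminf_J\frac1J\sum_{j\le J}\sigma_j$. Averaging (17) gives $2\|v\|^2\le c_3R\bar\sigma$, and (14) gives $1\le6\bar\sigma/\mu$. Hence
$$
R\le2+\|v\|^2/R\le(12/\mu+c_3/2)\,\bar\sigma.
$$
Since $\sum_{k\le T}d_k\ge\sum_{j\le\lfloor Th\rfloor}\sigma_j$, the lower limit of the mean error is at least $h\bar\sigma$. Now apply (13).

Case *(b)*. Below, implied constants depend only on $L,\mu,\beta$. Let $\sigma^*=4c_3R/\beta$. There are two alternatives for each $j$:

- If $\sigma_j\ge\sigma^*$, then (17) gives $V_j\le V_{j-1}-c_3Rh\sigma^*$.
- If $\sigma_j<\sigma^*$, then (14) gives $V_j\le V^*:=(6\sigma^*/\mu+R)^2$.

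The first alternative cannot hold forever. Once the second has occurred, $V_j\le V^*=O(R^2)$ for all later $j$.

For all large $j$, inequality (17) and $h\le1$ give $\frac12\beta(h\sigma_j)^2\le V^*+c_3R\,h\sigma_j$. So $h\sigma_j=O(R)$, and (16) shows that $\limsup_k\|x_k\|=O(R)$. By (11) and Assumption 3.1,
$$
d_{k+1}\le\sqrt{1-\beta}\,d_k+Lh(1+\|x_{k+1}\|).
$$
Thus $\limsup_kd_k=O(hR)$, and (13) proves the claim.

Case *(c)*. Return to the original coordinates, and take $\beta$ as in (b). For $k\ge2$, let $\hat d_k=\operatorname{dist}(x_k,\mathcal C(t_k)\cap\mathcal B)$. Lemma 3.1(a) gives $d_k\le\hat d_k\le4d_k$. The bounded iteration satisfies (10) for $z\in\mathcal C(t_k)\cap\mathcal B$. Hence
$$
\hat d_{k+1}\le\sqrt{1-\beta/16}\;\hat d_k+4L(1+X)h.
$$
The result follows from $1-\sqrt{1-\beta/16}\ge\beta/32$. ∎

## Appendix: Proof of Theorem 4.1

Let $\varepsilon_k=u_k^{\mathsf T}x_k-1$, so that $g_k=\varepsilon_ku_k$ and $d_k=|\varepsilon_k|$. Taking the inner product of (8) with $u_k$ gives
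$$
\varepsilon_k+\sum_{j=1}^{k-1}\phi_j\cos(j\omega)\,\varepsilon_{k-j}=-1.
$$
Suppose that $\bar d(h)<\infty$. Then $F(\zeta)=\sum_{k\ge1}\varepsilon_k\zeta^k$ is analytic in the unit disc, and
$$
F(\zeta)\Big(1+\tfrac12K(\zeta e^{i\omega})+\tfrac12K(\zeta e^{-i\omega})\Big)=-\frac{\zeta}{1-\zeta}.
$$
This holds near zero, and hence throughout the disc as an identity of meromorphic functions. For real $\zeta$ away from poles, the bracket equals $H_\omega(\zeta):=1+\operatorname{Re}K(\zeta e^{i\omega})$. Summation by parts gives $\limsup_{\zeta\uparrow1}(1-\zeta)|F(\zeta)|\le\bar d(h)$. Therefore
$$
H_\omega\text{ has no zero in }(0,1),\qquad\liminf_{\zeta\uparrow1}|H_\omega(\zeta)|\ge1/\bar d(h).\tag{18}
$$

Case *(a)*. Suppose first that $K$ has at most a simple pole at $1$. Then $K(e^{-s})=\ell/s+O(1)$ near $s=0$, with $\ell$ real. So $\operatorname{Re}K(e^{i\omega})=O(1)$ as $\omega\to0$, and (18) keeps $\bar d(h)$ away from zero.

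Suppose now that the pole has order $m\ge2$. Then $K(e^{-s})=\ell s^{-m}+O(|s|^{1-m})$, with $\ell$ real and nonzero. Locally uniformly in $\theta\in(0,\pi/2)$,
$$
\omega^mH_\omega\big(e^{-\omega\cot\theta}\big)\to\ell\sin^m\theta\,\cos m\theta\qquad\text{as }\omega\to0.
$$
The limit changes sign at $\theta=\pi/(2m)$. For all small $h$, the function $H_\omega$ thus has a zero in $(0,1)$. By (18), $\bar d(h)=\infty$.

Case *(b)*. We first show that $\operatorname{Re}K>-1$ in the disc. Suppose that $\operatorname{Re}K(\zeta_0)\le-1$, which forces $\zeta_0\ne0$. Put $\psi=-1/K(\zeta_0)$. Then $\operatorname{Re}\psi\ge|\psi|^2$, so $|1-2\psi|\le1$. Hence $\mathsf T(x)=(1-\psi)x$ is $\frac12$-averaged on $\mathbb C\simeq\mathbb R^2$.

Run (8) on this operator from $x_1=1$. The residuals are bounded, so $G(\zeta)=\sum_kg_k\zeta^k$ is analytic in the disc, and
$$
G(\zeta)\big(1+\psi K(\zeta)\big)=\frac{\psi\zeta}{1-\zeta}.
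$$
At $\zeta_0$ the left side vanishes and the right side does not, a contradiction.

Thus $H_\omega>0$ on $(0,1)$. Termwise integration gives $\int_0^{1/2}H_{2\pi h}(\zeta)\,dh=1/2$ for every $\zeta\in(0,1)$. The inequality in (18) is trivial when $\bar d(h)=\infty$, so it holds for all $h$. Fatou's lemma completes the proof. ∎
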